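\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\cq{\mathsf{cq}}
\def\rcpt{\mathsf{rcpt}}
\def\GF{\mathsf{GF}}
\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\rk{\mathsf{rk}}
\def\red{\mathsf{red}}
\def\TC{\mathsf{TC}}
\def\bE{\mathbf{E}}
\def\bR{\mathbf{R}}
\def\ZZ{\mathbb{Z}}
\def\mN{\mathsf{N}}
\def\mM{\mathsf{M}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\xo{x_{\mathrm{own}}}
\def\xs{x_{\mathrm{sh}}}
\def\xr{x_{\mathrm{rest}}}

\begin{document}

\title{The Capacity Region of Downlink Network Coding With Varying Channel Quality Can Depend on the Packet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
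\maketitle

\begin{abstract}
This paper studies independent unicast flows sent over a broadcast packet erasure channel with public ACK feedback and an i.i.d.\ channel quality that is known before each transmission. For two clients, Kuo and Wang showed that XORs of whole packets achieve the Shannon capacity. The capacity region, in packets per slot, is then the same for every packet size.

We show that this fails for more clients, even with nonlinear codes of unbounded block length. We give an explicit 9-client channel and a rate vector that lies in the capacity region {\em if and only if the size of the packet alphabet is a perfect square}. It is thus achievable with $L$-bit packets exactly when $L$ is even. More generally, for a family of channels built from matroids, we determine every alphabet size at which a designated rate vector is achievable. One member has a rate vector that is achievable over $\GF(3^{18})$ but over no $\GF(2^L)$. Combining two members gives a channel whose long-packet capacity region is attained by no finite packet size. The examples use erasures that are correlated across clients. The separations are strict, but we do not estimate their size.
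\end{abstract}

\section{Introduction}

Inter-session network coding (INC) increases downlink throughput by exploiting the packets that clients overhear. For two clients and time-varying channel quality, its limits are well understood. Wang and Han \cite{WH} found the capacity region. Kuo and Wang \cite{KW} achieved it with seven operations, each of which sends one packet or the sum of two. These operations never look inside a packet, so the packet alphabet affects neither the scheme nor its throughput in packets per slot.

An optimal solution for more clients is left open in \cite{KW}. Before looking for a longer list of operations, one should ask whether the target is still independent of the alphabet. It is natural to expect so, since a block code can split a long packet into short ones. However, the pieces of a long packet are erased {\em together}, while short packets are erased separately.

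The following example shows why this may matter. Let $v_1,v_2,v_3$ be bits and send the 2-bit packet
\begin{equation}
[\,v_1+v_3,\;v_2+v_3\,].\label{eq:cycle}
\end{equation}
A client that knows one of the three bits decodes the other two. A client that knows two of them sees only one bit of interference, so the packet can carry an additional bit for that client, provided that the others can cancel it. Now send the two halves of \eqref{eq:cycle} as separate 1-bit packets. Two clients that lack $v_3$ may then hear different halves, and $v_3$ fills everything that either of them has received.

Two challenges stand between this example and a statement about capacity. {\bf Challenge~1:} The clients start with no side information. It must be created over the channel, and the base station may use those slots in other ways, for instance for the {\sc Premixing} operation of \cite{KW}. {\bf Challenge~2:} A code may be nonlinear, adapt to the feedback, and waste $o(n)$ of its $n$ slots. The usual converse arguments, once normalized by the packet length, do not see the alphabet at all. We resolve both challenges and obtain the following results, in which $q$ is the size of the packet alphabet.

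{\em Contribution 1:} We give a channel with 9 clients and 13 channel qualities, and a rate vector that belongs to its capacity region if and only if $q$ is a perfect square. The region is therefore not even monotone in the packet length. On this channel, XORs of whole packets lose a fixed fraction of this rate vector however long the packets are.

{\em Contribution 2:} From any connected matroid whose parallel classes have at least three elements, we build a channel and a rate vector. We prove that the vector is achievable if and only if $q=s^r$, where $r$ is the nullity of the matroid and the matroid is represented by an almost affine code over $s$ letters.

{\em Contribution 3:} With many more clients, we obtain a rate vector that is achievable over $\GF(3^{18})$ but with no packet made of bits. We also obtain one fixed channel for which no finite $q$ gives the long-packet capacity region.

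All these channels have varying quality and erasures that are correlated across clients, as the model of \cite{KW} allows. The clients learn all ACKs for free, so the effect is not caused by header overhead.

{\bf Organization of this work:} Section~\ref{sec:model} gives the model. Section~\ref{sec:channel} constructs the channels, states the main result, and proves achievability. Section~\ref{sec:converse} proves the converse. Section~\ref{sec:cons} derives the consequences.

{\bf Related Results:} Capacity regions of broadcast erasure channels with feedback are known for two clients \cite{GT,WH,HS}. For fixed channel quality and large enough fields, they are also known for three clients and for certain symmetric or fair settings \cite{Wang,GGT}. XOR suffices for four clients with i.i.d.\ erasures \cite{AGGT}. In packets per slot, none of these regions, nor the outer bounds in \cite{Wang,GGT,PG}, involves $q$. We know of no earlier example in this model whose capacity region depends on $q$.

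The closest phenomena concern the {\em exact solvability} of noiseless networks. Some networks are solvable only when the alphabet size is a perfect power \cite{LL}. Combining the Fano and non-Fano matroids gives a network that is solvable over no alphabet although its capacity is one \cite{DFZ}; see \cite{BL} for secret sharing. We borrow this combination for Contribution~3. In noiseless networks, however, the capacity itself is independent of the alphabet \cite{CDFZ}, so these obstructions disappear once a vanishing rate loss is allowed. Ours do not. Matroids were encoded into noiseless index coding in \cite{ESG,BKL}, and \eqref{eq:cycle} is the standard index code for a 3-cycle.

\section{Problem Formulation and Existing Results}\label{sec:model}

\subsection{The Broadcast Erasure Channel}

We use the block-code version of the model in \cite{KW}, with $K$ clients and a packet alphabet of any size $q\ge2$.

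{\em Channel:} The quality $\cq(t)$ of slot $t$ takes finitely many values, and equals $c$ with probability $f_c$. The set $\rcpt(t)$ of clients that receive the packet $X(t)$ has a distribution determined by $\cq(t)$. The pairs $(\cq(t),\rcpt(t))$ are i.i.d.\ and independent of the messages. The word {\em channel} refers to their law, which does not involve $q$.

{\em Encoding:} The messages $W_1,\dots,W_K$ are independent and uniform. The packet $X(t)$ is an arbitrary function of the messages, of $\cq(t)$, and of all earlier qualities and reception sets.

{\em Decoding:} After $n$ slots, client $i$ estimates $W_i$ from the packets $Y_i$ that it received and from all the qualities and reception sets.

\begin{definition}
The capacity region $\cC_q$ is the set of vectors $\bR$ for which there are codes of lengths $n=1,2,\dots$ whose error probability tends to $0$ and whose message sets have sizes $q^{n(R_i+o(1))}$. We call such vectors {\em achievable}.
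\end{definition}

The region $\cC_q$ is closed, by a diagonal argument. Running $a$ copies of a code side by side shows that $\cC_q\subseteq\cC_{q^a}$. Leaving letters unused shows that $\frac{\log q'}{\log q}\cC_{q'}\subseteq\cC_q$ for $q'\le q$. Together, these give
\begin{equation}
\frac{\lfloor\log_{q_0}q\rfloor}{\log_{q_0}q}\,\cC_{q_0}\subseteq\cC_q\qquad\text{for all }q\ge q_0.\label{eq:scale}
\end{equation}
The regions therefore converge, as $q\to\infty$, to the closure $\cC_\infty$ of $\bigcup_q\cC_q$. We call $\cC_\infty$ the {\em long-packet capacity region}.

\subsection{Matroids and Almost Affine Codes}

We use standard matroid terminology \cite{Oxley}.

\begin{definition}
Let $s\ge2$ be an integer. A matroid on $\Omega$ with rank function $\rho$ is {\em $s$-representable} if there is a random vector $U\in\ZZ_s^\Omega$ such that, for every $A\subseteq\Omega$, the subvector $U_A$ is uniform on a set of $s^{\rho(A)}$ values.
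\end{definition}

The support of $U$ is an almost affine code \cite{SA}, or equivalently a partition representation of degree $s$ \cite{Matus}. Adding parallel copies of elements does not affect $s$-representability. The following result is needed only for Corollaries~\ref{cor:three} and~\ref{cor:none}.

\begin{proposition}[Mat\'u\v{s} \cite{Matus}]\label{prop:matus}
The Fano matroid is $s$-representable if and only if $s$ is a power of $2$. The non-Fano matroid is $s$-representable if and only if $s$ is odd.
\end{proposition}

Both matroids are connected and have 7 elements and rank~3.

\section{The Proposed Channels and Coding Scheme}\label{sec:channel}

\subsection{A Nine-Client Example}

There is a {\em strong} client $d_B$ for each of the three pairs $B\subset\{1,2,3\}$. There is a {\em weak} client $d_{k,\sigma}$ for each $k\in\{1,2,3\}$ and each {\em side} $\sigma\in\{0,1\}$. Table~\ref{tab:nine} lists the 13 qualities.

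\begin{table}[h]
\caption{The nine-client channel. The second and third rows each describe six qualities.}\label{tab:nine}
\centering
\begin{tabular}{c|c|l}
\hline\hline
Quality & $f_c$ & Reception set\\
\hline
shared & $4/58$ & the strong clients and the weak clients\\
 & & of one uniformly random side\\
\hline
$(B,k)$, $k\in B$ & $6/58$ & prob.\ $2/3$: only $d_B$\\
 & & prob.\ $1/3$: all but $d_B,d_{k,0},d_{k,1}$\\
\hline
$(k,\sigma)$ & $3/58$ & prob.\ $2/3$: only $d_{k,\sigma}$\\
 & & prob.\ $1/3$: all but $d_{k,\sigma}$\\
\hline\hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:nine}
Let $\bR$ give rate $12/58$ to each strong client and $3/58$ to each weak client. Then $\bR\in\cC_q$ if and only if $q$ is a perfect square.
\end{proposition}

This is the smallest case of the next construction.

\subsection{The General Construction}

Call a matroid {\em thick} if it is connected and every element lies in a parallel class of size at least three. Fix a thick matroid $\mN$ on $\Omega\ne\emptyset$ with rank function $\rho$. Write $\bar T=\Omega\setminus T$. The dual matroid $\mM$ has rank function
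\begin{equation}
\rk(T)=|T|-\rho(\Omega)+\rho(\bar T).\label{eq:dual}
\end{equation}
Put $r=\rk(\Omega)=|\Omega|-\rho(\Omega)$ and $h(T)=\rk(T)/r$. The letter $B$ always denotes a basis of $\mM$. Since $\mM$ is connected, any two distinct elements $k,k'$ lie in a common circuit. Hence some basis $B$ contains $k$ but not $k'$ and remains a basis when $k$ is replaced by $k'$. In particular, there are at least two bases.

{\bf Clients:} There is a strong client $d_B$ for each basis $B$. There are two weak clients $d_{T,0},d_{T,1}$ for each $T\subseteq\Omega$ with $0<h(T)<1$.

{\bf Qualities:} Each quality $c$ has a weight $g_c$, and $f_c$ is proportional to $g_c$.
\begin{itemize}
\item The {\em shared} quality $c=0$ has weight $1$. A side $\sigma$ is drawn uniformly. The packet reaches all strong clients and all weak clients of side $\sigma$.
\item For each $k\in B$, the client $d_B$ {\em owns} a quality $(B,k)$ of weight $3/r$. With probability $2/3$ the packet reaches only $d_B$. Otherwise it reaches everyone except $d_B$ and the clients $d_{T,\sigma}$ with $k\in T$.
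\item The client $d_{T,\sigma}$ owns one quality, of weight $\frac32(1-h(T))$. With probability $2/3$ the packet reaches only $d_{T,\sigma}$. Otherwise it reaches everyone else.
\end{itemize}
Qualities that have an owner are called {\em private}.

{\bf Rates:} The vector $\bR(\mN)$ gives each client the total frequency of the qualities that it owns.

\begin{proposition}[Main result]\label{prop:main}
For every thick matroid $\mN$ and every $q\ge2$, we have $\bR(\mN)\in\cC_q$ if and only if $q=s^r$ for an integer $s$ such that $\mN$ is $s$-representable.
\end{proposition}

Let $\mN$ consist of three parallel elements. It is $s$-representable for all $s$, we have $r=2$, and the bases of $\mM$ are the three pairs. The channel is the one in Table~\ref{tab:nine}, so Proposition~\ref{prop:nine} follows.

\subsection{Encoding and Decoding}

We prove the ``if'' part. Identify the packet alphabet with the group $\ZZ_s^r$. We first generalize \eqref{eq:cycle}.

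\begin{lemma}\label{lem:phi}
If $\mN$ is $s$-representable, there is a map $\varphi:\ZZ_s^\Omega\to\ZZ_s^r$ that takes exactly $q^{h(T)}$ values when $v_T$ varies and $v_{\bar T}$ is fixed, for every $T$ and every $v_{\bar T}$.
\end{lemma}

\begin{IEEEproof}
Fix a basis $B$ of $\mM$. Then $\bar B$ is a basis of $\mN$, so $U_{\bar B}$ is uniform on $\ZZ_s^{\bar B}$ and $U_B=\gamma(U_{\bar B})$ for some map $\gamma$. Put $\varphi(v)=v_B-\gamma(v_{\bar B})$. Each fiber of $\varphi$ is a translate of the support of $U$. It therefore contains either $0$ or $s^{\rho(\Omega)-\rho(\bar T)}=s^{|T|-\rk(T)}$ words with a prescribed $v_{\bar T}$. So the $s^{|T|}$ choices of $v_T$ meet exactly $s^{\rk(T)}$ fibers.
\end{IEEEproof}

Fix a small $\eta>0$ and an integer $b$. Divide time into $b+1$ equal frames, each with $m$ shared slots in expectation, and let $m\to\infty$.

{\em Part I: Private slots.} In each of the first $b$ frames, use the first $\lfloor(1-3\eta)g_cm\rfloor$ slots of each private quality $c$ to send new uncoded packets of its owner. Put $m'=\lceil(1-\eta)m\rceil$. By the law of large numbers, the following hold in every frame with probability tending to one.
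\begin{itemize}
\item There are enough slots of quality $c$, and the owner misses at most $(1-2\eta)g_cm/3$ of these packets.
\item There are at least $m'$ shared slots, and each side receives at least $(1-\frac32\eta)m/2$ of the first $m'$.
\end{itemize}

{\em Part II: Shared slots.} The missed packets of quality $(B,k)$ contain at most $m'$ digits of $\ZZ_s$. Pad them to a sequence $z_{B,k}(1),\dots,z_{B,k}(m')$, and put $v_k(j)=\sum_{B\ni k}z_{B,k}(j)$. For a weak client $w=d_{T,\sigma}$, pad its missed packets to a list of length $\lfloor(1-2\eta)(1-h(T))m/2\rfloor$. Encode the list as $\xi_w(1),\dots,\xi_w(m')$, using a codebook with independent uniform entries in $\ZZ_s^r$. In the $j$-th shared slot of the next frame, send
\[
\varphi(v(j))+\sum_w\xi_w(j).
\]
Unused slots carry a dummy packet.

{\bf Decoding at $d_B$:} This client overheard every packet that another owner missed. It removes all $\xi_w(j)$ and computes $v_{\bar B}(j)$. By Lemma~\ref{lem:phi}, the map $v_B\mapsto\varphi(v)$ is a bijection, so it finds $v_B(j)$. Subtracting the digits of the other strong clients gives each $z_{B,k}(j)$.

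{\bf Decoding at $w=d_{T,\sigma}$:} This client removes the other codewords and computes $v_{\bar T}(j)$. By Lemma~\ref{lem:phi}, each received packet confines $\xi_w(j)$ to a known set of $q^{h(T)}$ values. A given wrong codeword passes all these tests with probability at most $q^{-(1-h(T))(1-3\eta/2)m/2}$. By the union bound, the probability that any wrong codeword passes tends to zero.

Some fixed codebooks thus achieve $(1-3\eta)\frac{b}{b+1}\bR(\mN)$. Since $\cC_q$ is closed, it contains $\bR(\mN)$.

\section{The Converse}\label{sec:converse}

Fix $q$ and a sequence of codes that achieves $\bR(\mN)$. All logarithms have base $q$, and all limits are as $n\to\infty$.

{\em Outline of the proof:} Section~\ref{sub:red} shows that the overheard packets must behave like independent messages, which resolves Challenge~1. Section~\ref{sub:sides} uses the two sides to show that the interference at the weak clients is limited packet by packet. Section~\ref{sub:single} passes to a single packet that is a function of exactly independent inputs. Section~\ref{sub:extract} recovers an $s$-representation from one fiber of this function, which resolves Challenge~2.

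Let $m=f_0n$, and let $g_i$ be the total weight of the qualities owned by client $i$. Thus $g_i=3$ for a strong client. By Fano's inequality there are positive numbers $\beta=\beta_n\to0$ such that, for all $i$, we have $|H(W_i)/m-g_i|\le\beta$, and the entropy of $W_i$ given the observations of client $i$ is at most $\beta m$. We write $a\lesssim b$ for $a\le b+O(\beta)$, where the constant depends only on $\mN$. We write $a\approx b$ if $a\lesssim b\lesssim a$.

For the analysis, {\em mark} each slot independently with probability $\epsilon=\sqrt\beta$. The marks are independent of everything else and do not affect the code. The {\em type} of a slot consists of its quality, its reception set, and its mark. Let $\bE$ be the sequence of all types. We write $H_\bE$ for entropy given the realized value of $\bE$. It is a random variable whose mean is the entropy conditioned on $\bE$.

We use the following sets of types.
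\begin{itemize}
\item $\cP$: private slots that reach their owner.
\item $\cZ$: private slots that miss their owner.
\item $\cZ^T$: the types in $\cZ$ other than those of the qualities $(B,k)$ with $k\in T$.
\item $\cS=\cS_0\cup\cS_1$: shared slots, divided according to the side.
\item $\cD$: marked shared slots.
\item $\cY_i$: slots received by client $i$.
\end{itemize}

\subsection{The Overheard Packets}\label{sub:red}

For a set $\cA$ of types, let $X_\cA$ be the packets sent in slots of those types. Let $P_c(\cA)$ be the probability that a slot of quality $c$ has its type in $\cA$, and put $g(\cA)=\sum_cg_cP_c(\cA)$. The expected length of $X_\cA$ is $mg(\cA)$. Define the {\em redundancy}
\[
\red(\cA)=g(\cA)-H(X_\cA\mid\bE)/m.
\]
A packet has entropy at most one, and entropy is submodular. Hence
\begin{gather}
0\le\red(\cA)\le\red(\cA\cup\cB)\le\red(\cA)+g(\cB),\label{eq:mono}\\
\red(\cA)+\red(\cB)\le\red(\cA\cup\cB)+\red(\cA\cap\cB).\label{eq:super}
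\end{gather}
Given $\bE$, the transmitted packets are a function of the messages and allow all messages to be decoded. The set of all types thus has
\begin{equation}
\red(\mathrm{all})\approx\Big(1+\sum_ig_i\Big)-\sum_ig_i=1.\label{eq:all}
\end{equation}

Let $Y_i^{t-1}$ be the packets that client $i$ received before slot $t$. Define $x_i(c)\in[0,g_c]$ by
\[
x_i(c)=\frac1m\,\EE\!\!\sum_{t:\,\cq(t)=c}\!\!\Big(1-H_\bE\big(X(t)\mid W_i,Y_i^{t-1}\big)\Big).
\]
When $i$ is understood, let $\xs=x_i(0)$. Let $\xo$ be the sum of $x_i(c)$ over the qualities owned by $i$, and let $\xr$ be the sum over the other private qualities. The next lemma is a form of the standard converse argument for erasure channels with feedback; compare \cite{PG}.

\begin{lemma}\label{lem:sample}
If $\cA\supseteq\cY_i$, then
\[
\red(\cA)\gtrsim\sum_cP_c(\cA)x_i(c)-g_i.
\]
For $\cA=\cY_i$ this holds with $\approx$.
\end{lemma}

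\begin{IEEEproof}
The entropy $H_\bE(X(t)\mid W_i,Y_i^{t-1})$ depends only on $\cq(t)$ and the earlier types. Given these, the type of slot $t$ lies in $\cA$ with probability $P_{\cq(t)}(\cA)$. The earlier packets of $X_\cA$ include $Y_i^{t-1}$, so the chain rule gives
\[
H(X_\cA\mid W_i,\bE)/m\le\sum_cP_c(\cA)\big(g_c-x_i(c)\big),
\]
with equality for $\cA=\cY_i$. Add $I(W_i;X_\cA\mid\bE)/m\approx g_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:rigid}
For every set $\cA$ of types and every $T\subseteq\Omega$:
\begin{enumerate}
\item[(i)] $\red(\cZ)\approx0$;
\item[(ii)] $\red(\cA\cup\cP)\approx\red(\cA)\approx\red(\cA\setminus\cP)$;
\item[(iii)] $\red(\cZ^T\cup\cS)\lesssim1-h(T)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $i$ be a strong client. Lemma~\ref{lem:sample} for the set of all types, with \eqref{eq:all}, gives $\xo+\xs+\xr\lesssim4$. For $\cY_i$ it gives
\begin{align*}
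0\le\red(\cY_i)&\approx\tfrac23\xo+\xs+\tfrac13\xr-3\\
&=\tfrac13(\xo+\xs+\xr-4)\\
&\qquad+\tfrac13(\xo-3)+\tfrac23(\xs-1).
\end{align*}
Each of the last three terms is $\lesssim0$. Therefore
\begin{equation}
\xo\approx3,\qquad\xs\approx1,\qquad\red(\cY_i)\approx0.\label{eq:strong}
\end{equation}

(i) We have $H(X_{\mathrm{all}}\mid W_i,\bE)/m\approx\sum_{j\ne i}g_j$. Expand the left side in time order. By \eqref{eq:strong}, the shared slots and the slots owned by $i$ contribute $O(\beta)$. The expected number of remaining slots is $m\sum_{j\ne i}g_j$. Hence the nonnegative quantities
\[
1-H_\bE\big(X(t)\mid W_i,X(1),\dots,X(t-1)\big)
\]
have expected sum $O(\beta m)$ over the private slots not owned by $i$. Conditioning only on the earlier packets of $X_\cZ$ can only decrease these quantities. Applying this to two different strong clients covers every private slot. The chain rule for $X_\cZ$ now gives (i).

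(ii) Let $\cP_i$ be the part of $\cP$ owned by $i$. Lemma~\ref{lem:sample} and \eqref{eq:strong} give $\red(\cP_i\cup\cZ\cup\cS)\gtrsim1$. Apply \eqref{eq:super} to these sets for two different strong clients. With \eqref{eq:all}, this gives $\red(\cZ\cup\cS)\approx1$. Next apply \eqref{eq:super} to $\cA\cup\cP$ and $\cZ\cup\cS$:
\[
\red(\cA\cup\cP)-\red(\cA\setminus\cP)\le\red(\mathrm{all})-\red(\cZ\cup\cS)\approx0.
\]
Together with \eqref{eq:mono}, this proves (ii).

(iii) Choose $B$ with $|B\cap T|=\rk(T)$. The client $d_B$ receives all of $\cZ^T\cup\cS$ except the missed slots of the qualities $(B,k)$ with $k\in B\setminus T$. These have total weight $(r-\rk(T))/r$. Now use \eqref{eq:mono} and \eqref{eq:strong}.
\end{IEEEproof}

\subsection{Interference in Individual Packets}\label{sub:sides}

\begin{lemma}\label{lem:marked}
For every nonempty $T\subseteq\Omega$,
\[
H(X_\cD\mid X_{\cZ^T},\bE)/m\lesssim\epsilon h(T).
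\]
\end{lemma}

\begin{IEEEproof}
Write $h=h(T)$, which is positive because $\mM$ has no loops. The claim is trivial if $h=1$. Otherwise let $i=d_{T,\sigma}$, so that $g_i=\frac32(1-h)$. Apply Lemma~\ref{lem:sample} to $\cY_i\cup\cP$ and to $\cY_i$, and subtract. By Lemma~\ref{lem:rigid}(ii),
\[
\tfrac23\xr\lesssim\red(\cY_i\cup\cP)-\red(\cY_i)\approx0.
\]
Since $\red(\cY_i)\ge0$, the case $\cA=\cY_i$ now gives
\begin{equation}
g_i\lesssim\tfrac23\xo+\tfrac12\xs.\label{eq:weak1}
\end{equation}
The case $\cA=\cP\cup\cZ^T\cup\cS$, with Lemma~\ref{lem:rigid}(ii) and (iii), gives
\[
\xo+\xs\lesssim g_i+1-h=\tfrac53g_i.
\]
Substituting into \eqref{eq:weak1} yields $g_i\lesssim\frac56g_i+\frac16\xo$. As $\xo\le g_i$, we get $\xo\approx g_i$, and then $\xs\gtrsim1-h$ by \eqref{eq:weak1}.

Apply Lemma~\ref{lem:sample} once more, to $\cP\cup\cZ^T\cup\cS_\sigma\cup\cD$, and remove $\cP$ by Lemma~\ref{lem:rigid}(ii):
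\[
\red(\cZ^T\cup\cS_\sigma\cup\cD)\gtrsim\tfrac{1+\epsilon}2(1-h).
\]
This holds for both sides $\sigma$. The two sets have union $\cZ^T\cup\cS$ and intersection $\cZ^T\cup\cD$. By \eqref{eq:super} and Lemma~\ref{lem:rigid}(iii),
\[
\red(\cZ^T\cup\cD)\gtrsim\epsilon(1-h).
\]
The left side of the claim equals $\epsilon-\red(\cZ^T\cup\cD)+\red(\cZ^T)$. Finally, $\red(\cZ^T)\approx0$ by Lemma~\ref{lem:rigid}(i).
\end{IEEEproof}

We can now remove the feedback from the problem. Let $V_k$ consist of the packets of $X_\cZ$ from all qualities $(B,k)$ with $B\ni k$, and let $V=(V_k)_{k\in\Omega}$. Put
\[
Q=(\bE,X_{\cZ^\Omega},X_\cD).
\]
Then $(V_{\bar T},Q)$ is equivalent to $(\bE,X_{\cZ^T},X_\cD)$. Let $S=(S_1,\dots,S_\nu)$ be the shared packets. Their number $\nu$ is a function of $Q$ and has mean $m$. For $j>\nu$, regard $S_j$ as a constant. The {\em total correlation} $\TC$ of a family of random variables is the sum of their entropies minus their joint entropy.

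\begin{lemma}\label{lem:block}
For every basis $B$ and every nonempty $T$,
\begin{align}
\TC(V\mid Q)&=o(m),\label{eq:A}\\
H(S\mid V_{\bar B},Q)&\ge m-o(m),\label{eq:B}\\
\textstyle\sum_jH(S_j\mid V_{\bar T},Q)&\le h(T)m+o(m).\label{eq:C}
\end{align}
\end{lemma}

\begin{IEEEproof}
Conditioning on $X_\cD$ lowers an entropy by at most $\epsilon m=o(m)$. So \eqref{eq:A} follows from Lemma~\ref{lem:rigid}(i), and \eqref{eq:B} follows from Lemma~\ref{lem:rigid}(iii) with $T=B$.

For \eqref{eq:C}, expand $H_\bE(X_\cD\mid X_{\cZ^T})$ in time order. A shared slot $t$ contributes only if it is marked. Its contribution is then the entropy of $X(t)$ given $X_{\cZ^T}$ and the earlier packets of $X_\cD$. This entropy does not depend on the mark of $t$, and it is at least $H_\bE(X(t)\mid X_{\cZ^T},X_\cD)$. Taking expectations,
\[
H(X_\cD\mid X_{\cZ^T},\bE)\ge\epsilon\sum_jH(S_j\mid V_{\bar T},Q).
\]
Apply Lemma~\ref{lem:marked}, and note that $\beta/\epsilon\to0$.
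\end{IEEEproof}

\subsection{One Packet With Independent Inputs}\label{sub:single}

The dependence allowed by \eqref{eq:A} can be far larger than the entropy of one packet. We remove it by repeated conditional copying, the device behind the Zhang--Yeung inequality \cite{ZY}.

\begin{lemma}\label{lem:box}
There are integers $\ell=\ell_n$ and random functions $G$ from $\{1,\dots,\ell\}^\Omega$ to the packet alphabet with the following property. Let $\omega$ be uniform on $\{1,\dots,\ell\}^\Omega$ and independent of $G$, and let $F=G(\omega)$. Then for all $T$ and all bases $B$,
\begin{align}
H(F\mid G,\omega_{\bar T})&\le h(T)+o(1),\label{eq:up}\\
H(F\mid G,\omega_{\bar B})&\ge1-o(1).\label{eq:low}
\end{align}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:A}, we can let $\ell\to\infty$ so slowly that $\ell^{|\Omega|}\TC(V\mid Q)=o(m)$.

Work conditionally on $Q$, and start with the family $V$. For each $k$ in turn, replace $V_k$ by copies $V_k^1,\dots,V_k^\ell$. Draw the copies independently from the conditional law of $V_k$ given all the other current members. If $V'$ denotes those members, this step changes the total correlation from $\TC(V')+I(V_k;V')$ to $\TC(V')+\ell I(V_k;V')$. It thus multiplies it by at most $\ell$. The final family $\mathbf V$ satisfies
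\begin{equation}
\TC(\mathbf V\mid Q)\le\ell^{|\Omega|}\TC(V\mid Q)=o(m).\label{eq:tc}
\end{equation}
By induction on the steps, $V^a=(V_k^{a_k})_{k\in\Omega}$ has the same conditional law as $V$ for each $a\in\{1,\dots,\ell\}^\Omega$. Given $(\mathbf V,Q)$, draw sequences $S^a$ independently, each from the conditional law of $S$ given $Q$ and $V=V^a$.

To define $G$, reweight the law of $Q$ by the factor $\nu/m$, choose $\tau$ uniformly in $\{1,\dots,\nu\}$, and set $G(a)=S^a_\tau$. Entropies that involve $G$ or $\tau$ refer to the reweighted law. All others refer to the original law.

The bound \eqref{eq:up} is trivial for $T=\emptyset$. For other $T$, since $\omega$ is independent of $(G,\mathbf V,Q,\tau)$,
\begin{align*}
H(F\mid G,\omega_{\bar T})&=H(F\mid G,\mathbf V,Q,\tau,\omega_{\bar T})\\
&\le H(S^\omega_\tau\mid V^\omega_{\bar T},Q,\tau)\\
&=\tfrac1m\textstyle\sum_jH(S_j\mid V_{\bar T},Q).
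\end{align*}
So \eqref{eq:up} follows from \eqref{eq:C}.

Next let $a,a'$ agree on $\bar B$ and differ in every coordinate of $B$. Then
\begin{align*}
mH(G(a)\mid G(a'))&\ge H(S^a\mid S^{a'},Q)\ge H(S^a\mid V^{a'},Q)\\
&\ge H(S\mid V_{\bar B},Q)-I(V^a;V^{a'}_B\mid Q).
\end{align*}
The last term involves two disjoint subfamilies of $\mathbf V$, so it is at most $\TC(\mathbf V\mid Q)$. By \eqref{eq:B} and \eqref{eq:tc}, $H(G(a)\mid G(a'))\to1$ uniformly in such pairs. Pinsker's inequality gives $\PP(G(a)=G(a'))\to1/q$.

Obtain $\omega'$ from $\omega$ by resampling the coordinates in $B$. With probability at least $1-r/\ell$, all of them change. Hence $\PP(G(\omega)=G(\omega'))\to1/q$. By Jensen's inequality,
\[
H(F\mid G,\omega_{\bar B})\ge-\log\PP(G(\omega)=G(\omega')),
\]
which proves \eqref{eq:low}.
\end{IEEEproof}

Averages cannot detect whether $q^{1/r}$ is an integer. We therefore turn \eqref{eq:up} and \eqref{eq:low} into pointwise statements. Below, $P(\cdot)$ is a probability mass function evaluated at the realized values.

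\begin{lemma}\label{lem:point}
There is a sequence of finitely supported random vectors $\Theta=(\Theta_k)_{k\in\Omega}$ such that, for every $A\subseteq\Omega$,
\begin{equation}
\log\frac{P(\Theta_A)}{\prod_{k\in A}P(\Theta_k)}\to\frac{|A|-\rho(A)}r\quad\text{in }L^1.\label{eq:fiber}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We use the following fact. If $\EE q^{-\Xi}\le1$, then $\EE\Xi\ge0$. If moreover $\EE\Xi\to0$, then $\Xi\to0$ in $L^1$. Indeed, $\psi(u)=q^{-u}-1+u\ln q$ is convex, nonnegative, and zero only at $0$, and $\EE\psi(\Xi)\le(\ln q)\EE\Xi$. For every $\delta>0$, we have $|u|\le\delta+C_\delta\psi(u)$ for some constant $C_\delta$.

Put $\lambda(T)=-\log P(F\mid G,\omega_{\bar T})$, whose mean is the entropy in \eqref{eq:up}. Each of the following variables is a log-likelihood ratio, and so satisfies $\EE q^{-\Xi}\le1$.
\begin{itemize}
\item[(a)] $1-\lambda(B)$ compares the conditional law of $F$ with the uniform law.
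\item[(b)] For $k\notin T$, $\lambda(T)+\lambda(\{k\})-\lambda(T\cup\{k\})$ is, by Bayes' rule, the information density of $\omega_T$ and $\omega_k$ given $F$, $G$, and the other coordinates.
\item[(c)] For $J\subseteq T$, $\lambda(T)-\lambda(J)$ is the information density of $F$ and $\omega_{T\setminus J}$ given $(G,\omega_{\bar T})$.
\end{itemize}
By (a) and \eqref{eq:low}, $\lambda(B)\to1$ in $L^1$. Add the elements of $B$ one at a time, in any order. The resulting variables (b) sum to $\sum_{k\in B}\lambda(\{k\})-\lambda(B)$, whose mean is at most $o(1)$ by Lemma~\ref{lem:box}. So each of them tends to $0$ in $L^1$. It follows that $\lambda(J)-\sum_{k\in J}\lambda(\{k\})\to0$ for every independent set $J$ of $\mM$, and that $\sum_{k\in B}\lambda(\{k\})\to1$ for every basis.

Comparing two bases that differ by exchanging $k$ and $k'$ gives $\lambda(\{k\})-\lambda(\{k'\})\to0$. Hence $\lambda(\{k\})\to1/r$, and $\lambda(J)\to h(J)$ for independent $J$. For general $T$, apply (c) and \eqref{eq:up} with a maximal independent $J\subseteq T$. We conclude that $\lambda(T)\to h(T)$ in $L^1$ for every $T$.

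Choose a value of $(G,F)$ given which the mean of $\sum_T|\lambda(T)-h(T)|$ is at most its overall mean. Let $\Theta$ have the law of $\omega$ given this value. By Bayes' rule,
\[
\log\big(\ell^{|A|}P(\Theta_A)\big)=\lambda(\Omega)-\lambda(\bar A)\to1-h(\bar A)
\]
in $L^1$. By \eqref{eq:dual}, the limit equals $(|A|-\rho(A))/r$. It is zero for singletons, and \eqref{eq:fiber} follows.
\end{IEEEproof}

\subsection{Recovering the Representation}\label{sub:extract}

The alphabets of the $\Theta_k$ may grow with $n$. We use three parallel elements to extract a common part with a bounded alphabet. The argument is an approximate version of double Markovity \cite{CK}.

\begin{lemma}\label{lem:extract}
The number $s=q^{1/r}$ is an integer, and $\mN$ is $s$-representable.
\end{lemma}

\begin{IEEEproof}
Note that $s>1$ and $\log s=1/r$. Take three elements of one parallel class of $\mN$ and call them $1,2,3$. Taking means in \eqref{eq:fiber} gives $I(\Theta_1;\Theta_2)\to\log s$ and
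\begin{equation}
I(\Theta_2;\Theta_3\mid\Theta_1)\to0,\qquad I(\Theta_1;\Theta_3\mid\Theta_2)\to0.\label{eq:markov}
\end{equation}

{\em Step 1: Clusters.} For $a=1,2$, put
\[
\kappa_a(y,z)=\frac{\PP(\Theta_a=y,\Theta_3=z)}{\PP(\Theta_a=y)\PP(\Theta_3=z)}.
\]
By \eqref{eq:fiber}, $\kappa_a(\Theta_a,\Theta_3)\to s$ in probability. Choose $s_n\in(1,s)$ tending to $s$ so slowly that the sets $\Gamma_a(z)=\{y:\kappa_a(y,z)\ge s_n\}$ satisfy $\PP(\Theta_a\in\Gamma_a(\Theta_3))\to1$. Since $\EE\kappa_a(\Theta_a,z)=1$,
\begin{equation}
\PP(\Theta_a\in\Gamma_a(z))\le1/s_n\quad\text{for every }z.\label{eq:small}
\end{equation}

Let $Z$ have the law of $\Theta_3$ and be independent of $\Theta$. If $y_1\in\Gamma_1(z)$, then $\PP(Z=z)\le\PP(\Theta_3=z\mid\Theta_1=y_1)$. Hence
\begin{multline*}
\PP\big(\Theta_1\in\Gamma_1(Z),\ \Theta_2\notin\Gamma_2(Z)\big)\\
\le\sum_{y_1,y_2,z:\ y_2\notin\Gamma_2(z)}P_{\Theta_1\Theta_2}(y_1,y_2)\,P_{\Theta_3|\Theta_1}(z\mid y_1).
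\end{multline*}
By \eqref{eq:markov} and Pinsker's inequality, the right side equals $\PP(\Theta_2\notin\Gamma_2(\Theta_3))+o(1)$, which tends to $0$. The same holds with $1$ and $2$ exchanged.

Also, $\pi(y)=\PP(y\in\Gamma_1(Z))$ satisfies
\[
\pi(y)\ge\tfrac1{2s}\,\PP\big(s_n\le\kappa_1(y,\Theta_3)\le2s\mid\Theta_1=y\big).
\]
So $\pi(\Theta_1)\ge\frac1{4s}$ with probability tending to one.

{\em Step 2: A common label.} Take independent copies $Z_1,\dots,Z_\mu$ of $Z$. For $a=1,2$, let $U_a$ be the least $j$ with $\Theta_a\in\Gamma_a(Z_j)$, or $0$ if there is none. By Step~1,
\[
\PP(U_1\ne U_2)\le\mu\cdot o(1),\quad\PP(U_1=0)\le(1-\tfrac1{4s})^\mu+o(1).
\]
Letting $\mu\to\infty$ slowly, we can fix values of $Z_1,\dots,Z_\mu$ so that
\[
\PP(U_1=0)+\PP(U_1\ne U_2)\log(\mu+1)\to0.
\]
Now $U_a$ is a function of $\Theta_a$. By Fano's inequality,
\[
H(U_1)\le I(\Theta_1;\Theta_2)+H(U_1\mid U_2)\le\log s+o(1).
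\]
The variable $-\log P(U_1)$ is nonnegative and has mean at most $\log s+o(1)$. By \eqref{eq:small}, it is at least $\log s_n$ with probability tending to one. It therefore converges to $\log s$ in probability.

Thus all but $o(1)$ of the mass of $U_1$ lies on values of probability $1/s+o(1)$. The number of these values tends to $s$, so {\em $s$ is an integer}. Relabel these values as $\ZZ_s$ and map all other values to $0$, in both $U_1$ and $U_2$. Then $U_1$ is asymptotically uniform on $\ZZ_s$, and $\PP(U_1\ne U_2)\to0$.

{\em Step 3: The joint law.} Do this for every parallel class. Let $\Omega_1$ consist of the elements that were called $1$. For $A\subseteq\Omega_1$, let $A'$ consist of the corresponding elements called $2$. The sets $A$, $A'$, and $A\cup A'$ all have rank $\rho(A)$. Fano's inequality and \eqref{eq:fiber} give
\begin{equation}
H(U_A)\le I(\Theta_A;\Theta_{A'})+o(1)=\rho(A)\log s+o(1).\label{eq:final}
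\end{equation}
If $A$ is independent in $\mN$, then $\TC(U_A)\le\TC(\Theta_A)\to0$.

The laws of $U_{\Omega_1}$ live on a fixed finite set, so a subsequence converges. Under the limit law, $U_A$ is uniform on $\ZZ_s^A$ for every independent $A$. For general $A$, \eqref{eq:final} shows that $U_A$ is a function of $U_J$, where $J$ is a maximal independent subset of $A$. So $U_A$ is uniform on $s^{\rho(A)}$ values. Repeating each coordinate over its parallel class gives an $s$-representation of $\mN$.
\end{IEEEproof}

This completes the proof of Proposition~\ref{prop:main}.

\section{Consequences for INC Design}\label{sec:cons}

Call a code on $L$-bit packets a {\em whole-packet XOR scheme} if every transmitted packet is an XOR of information packets, chosen from the qualities and the feedback alone. The seven operations of \cite{KW} are of this kind.

\begin{corollary}\label{cor:xor}
For the nine-client channel, $\cC_2\subsetneq\cC_4$, and $\cC_4\not\subseteq\cC_{2^L}$ for every odd $L$. Moreover, with $\bR$ as in Proposition~\ref{prop:nine}, there is a constant $\alpha<1$ such that no whole-packet XOR scheme, for any $L$, achieves $\theta\bR$ with $\theta>\alpha$.
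\end{corollary}

\begin{IEEEproof}
The first two claims follow from Proposition~\ref{prop:nine} and $\cC_2\subseteq\cC_4$. The region $\cC_2$ is closed, is preserved under lowering rates, and omits $\bR$. So $\alpha=\max\{\theta:\theta\bR\in\cC_2\}$ is less than $1$. A whole-packet XOR scheme acts separately on the $L$ independent bit positions. Its restriction to one position is a code with $q=2$ and the same rates in packets per slot.
\end{IEEEproof}

Let $\mN_{\mathrm F}$ and $\mN_{\mathrm{NF}}$ be the Fano and non-Fano matroids with each element replaced by three parallel copies. Both are thick, with $r=21-3=18$. Propositions~\ref{prop:matus} and~\ref{prop:main} give the following.

\begin{corollary}\label{cor:three}
On their respective channels, $\bR(\mN_{\mathrm F})\in\cC_q$ if and only if $q$ is a power of $2^{18}$, and $\bR(\mN_{\mathrm{NF}})\in\cC_q$ if and only if $q=s^{18}$ with $s$ odd. In particular, $\bR(\mN_{\mathrm{NF}})$ is achievable with packets in $\GF(3^{18})$, but not with $L$-bit packets for any $L$.
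\end{corollary}

\begin{corollary}\label{cor:none}
There is a channel, with finitely many clients and qualities, for which $\bigcup_q\cC_q$ is not closed. In particular, $\cC_q\ne\cC_\infty$ for every finite $q$.
\end{corollary}

\begin{IEEEproof}
Take the disjoint union of the clients and of the qualities of the two channels in Corollary~\ref{cor:three}, and halve all frequencies. A quality of one component reaches only clients of that component. Let $\bR=\frac12(\bR(\mN_{\mathrm F}),\bR(\mN_{\mathrm{NF}}))$.

By \eqref{eq:scale}, each component achieves a fraction $1-o(1)$ of its rate vector as $q\to\infty$. Running each code in the slots of its own component shows that $\bR\in\cC_\infty$.

Suppose that $\bR\in\cC_q$ for some $q$, and fix $\eta>0$. Given $n$ slots of one component, run the code of length $\lfloor(2-\eta)n\rfloor$ for the union. Use common randomness to simulate which component each slot belongs to, as well as the messages, qualities, and reception sets of the other component. With probability tending to one, $n$ real slots suffice. Fix a good value of the common randomness and let $\eta\to0$. This shows that both $\bR(\mN_{\mathrm F})$ and $\bR(\mN_{\mathrm{NF}})$ are achievable with alphabet size $q$. By Corollary~\ref{cor:three}, $q$ is then both even and odd, a contradiction.
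\end{IEEEproof}

{\em Remark:} As noted in \cite{KW}, the block-code capacity region is an outer bound on the mean-rate stability region. The rate vectors that we exclude therefore cannot be stabilized under dynamic arrivals either.

\section{Conclusion}

The optimal two-client solution of \cite{KW} works unchanged for every packet size. We have shown that no optimal solution for all nine-client channels can have this property, because the capacity region itself can depend on the parity of the packet length. With more clients, it can depend on the existence of an almost affine code, and its long-packet limit may be attained by no packet size. Our converse gives no numerical value for the loss. It also leaves open the cases of three to eight clients, of fixed channel quality, and of erasures that are independent across clients.

\end{document}
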